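# A Constant Action Is Asymptotically Optimal for High-Dimensional Bandits with Random Latent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with latent linear dynamics and bilinear rewards, regret is measured against the best open-loop action sequence. We ask how much this sequence gains over repeating a single action when the system is drawn at random. In high dimension, it gains nothing to leading order. Suppose the input and output matrices are Gaussian and the action dimension $p$ is large but small relative to the state dimension. For a broad class of state matrices, including Gaussian ones, the best sequence and the best constant action both earn $(c_{\rm SK}\sigma_A+o(1))p$ per round, however long the horizon. Here $\sigma_A$ is an explicit gain and $c_{\rm SK}\approx1.079$ is the ground-state energy of the Sherrington–Kirkpatrick model. Consequently, a polynomial-time explore-then-commit algorithm earns a $1-\varepsilon$ fraction of the optimum. The main difficulty is that all rounds share the same random couplings, which gives a non-convex vector spin glass. We compute its ground-state energy by an interpolation whose error is absorbed by splitting the problem in two.

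## 1 Introduction

When actions move a hidden state that determines later rewards, a learner appears obliged to plan. Choi et al. (2025) study the model
$$r_t=u_t^\top Cx_t+z_t,\qquad x_{t+1}=Ax_t+Bu_t+w_t,\tag{1}$$
with actions $u_t\in\{-1,+1\}^p$ and latent state $x_t\in\mathbb R^n$. Their benchmark maximizes an indefinite quadratic form in $p(T+1)$ signs, and their algorithm approximates it by a semidefinite relaxation.

For some systems planning is essential. If $A=0$ and $CB$ is the quarter turn of $\mathbb R^2$, constant actions earn zero, whereas a cycle of four actions earns $2$ per round. We ask what happens for the Gaussian systems that Choi et al. use in their experiments, when the dimensions are large.

Spectral arguments do not settle the question. For Gaussian $A$, the transfer function has the same limiting size at every frequency, so nothing singles out constant play. Moreover, there are $2^{mp}$ sequences of period $m$ and only $2^p$ constant ones. We show that this freedom has asymptotically no value.

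**Contributions:**

- **Benchmark:** We find the exact asymptotic open-loop optimum and show that a constant action attains it (Theorem 1).
- **Algorithm:** Committing to one efficiently computed action earns a $1-\varepsilon$ fraction of the optimum (Corollary 2).
- **Ground state:** Copies of the Sherrington–Kirkpatrick (SK) model that share their disorder and are coupled through arbitrary permutations have the SK ground-state energy per spin (Theorem 3).

**Organization:** §2 sets up the problem. §3 and §4 state the results, and §5 gives the ground-state analysis. §6 discusses related work and §7 concludes. The appendices contain the remaining proofs.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. A *standard* matrix has i.i.d. $\mathcal N(0,1)$ entries. We write $\mathrm{sym}(M)=(M+M^\top)/2$. A *GOE matrix* is $\mathrm{sym}(W)/\sqrt p$ for a standard $p\times p$ matrix $W$. The diagonal of $M$ is $\mathrm{diag}\,M$ as a vector and $\mathrm{Diag}\,M$ as a matrix.

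## 2 Problem Formulation

### 2.1 Open-Loop and Constant Actions

In (1), $x_0=0$. The noises are independent and centered, with covariance $\Sigma_w$ and variance $\sigma_z^2$. Let $G_k=CA^kB$ be the Markov parameters and let $\bar G=\sum_kG_k=C(I-A)^{-1}B$. An open-loop sequence has expected reward
$$\mathcal J(u_{0:T})=\sum_{t=1}^T\sum_{k=0}^{t-1}u_t^\top G_ku_{t-1-k}.$$
Let $\mathrm{OPT}_T$ be the maximum of $\mathcal J$, and let $\mathrm{CONST}_T$ be its maximum over sequences with $u_0=\dots=u_T$. Since $\mathcal J$ is affine in each $u_t$, allowing actions in $[-1,1]^p$ does not change $\mathrm{OPT}_T$.

### 2.2 Random Systems

**Assumption 1.** We consider a sequence of problems with $p\to\infty$, $p/n\to0$ and $T\to\infty$, in which:

- **(a)** $B$ and $C$ are independent, with i.i.d. $\mathcal N(0,1/n)$ and $\mathcal N(0,1/p)$ entries respectively;
- **(b)** $A$ is deterministic and $\|A^k\|\le\phi\rho^k$ for constants $\phi$ and $\rho<1$;
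- **(c)** the limits $K_{kl}=\lim n^{-1}\langle A^k,A^l\rangle$ exist and are nonnegative.

Define
$$\sigma_A^2=\sum_{k,l\ge0}K_{kl}=\lim n^{-1}\|(I-A)^{-1}\|_F^2 .$$

The sign condition in (c) holds when $A$ is positive semidefinite or entrywise nonnegative. It also covers the ensemble of Choi et al., in which a matrix $X$ with i.i.d. $\mathcal N(0,1/n)$ entries is rescaled to spectral radius $\rho_0<1$. Almost surely, the spectral radius of $X$ tends to $1$, $n^{-1}\langle X^k,X^l\rangle\to\mathbf 1_{k=l}$, and $\limsup\|X^k\|\le k+1$ (Bai and Yin, 1986). So (b) and (c) hold almost surely, with $\sigma_A^2=1/(1-\rho_0^2)$.

Our answer involves the SK constant
$$c_{\rm SK}=\lim_{p\to\infty}p^{-3/2}\,\mathbb E\max_{u\in\{\pm1\}^p}u^\top Wu\approx\sqrt2\cdot0.7632,$$
where $W$ is standard.

## 3 Main Result: A Constant Action Suffices

### 3.1 The Value of the Benchmark

**Theorem 1.** *Under Assumption 1,*
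$$\frac{\mathrm{OPT}_T}{pT}\to c_{\rm SK}\,\sigma_A\qquad\text{and}\qquad\frac{\mathrm{CONST}_T}{pT}\to c_{\rm SK}\,\sigma_A\qquad\text{in }L^1 .$$

The proof is in Appendix A. The horizon may grow arbitrarily fast, for instance faster than the number $2^p$ of actions.

The sign condition cannot be dropped. The substitution $(A,C,u_t)\mapsto(-A,-C,(-1)^tu_t)$ preserves $\mathcal J$. For $A=-\rho I$, an alternating sequence is therefore asymptotically optimal, with normalized value $c_{\rm SK}/(1-\rho)$. Constant actions reach only $c_{\rm SK}/(1+\rho)$.

The theorem also shows that the semidefinite relaxation is not tight. For a GOE matrix, the relaxation has value $(\sqrt2+o(1))p$ (Montanari and Sen, 2016). Repeat its solution in every block and use (A.1) below. The relaxation of $\mathrm{OPT}_T$ then has value at least $(\sqrt2-o(1))\sigma_ApT$, about $1.31$ times the optimum.

### 3.2 Explore, Then Commit to One Action

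For each $\varepsilon>0$, the algorithm of Montanari (2019) takes a GOE matrix $S$ and uses $O_\varepsilon(p^2)$ operations. With probability tending to one, it returns signs $u$ for which $u^\top Su$ is at least $1-\varepsilon$ times the maximum. Its hypothesis is that the low-temperature Parisi measure is supported on an interval $[0,q_\beta]$, which was proved by Lopatto (2026). Only Corollary 2 uses these two results.

**Algorithm 1.** Set $\nu=p+\operatorname{tr}\Sigma_w+\sigma_z^2$, $H=\lceil p^4\nu\rceil$ and $L=\lceil\log^2p\rceil$.

1. Play independent uniform actions at $t=0,\dots,H$.
2. Let $\hat G$ be the average of $r_tu_t\big(\sum_{k<L}u_{t-1-k}\big)^\top$ over $L\le t\le H$.
3. Draw independent GOE matrices $S_1,S_2$. Form $\mathrm{sym}(\hat G)+p^{-1/4}S_1$ and replace its ordered eigenvalues by those of $S_2$.
4. Run Montanari's algorithm on the result, and play its output in every remaining round.

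**Corollary 2.** *Under Assumption 1, if $T/H\to\infty$, the expected total reward of Algorithm 1 is at least $(1-\varepsilon-o(1))\,\mathbb E\,\mathrm{OPT}_T$. Both expectations include $B$ and $C$.*

The computation takes polynomially many real operations in $p$ and $\nu$, independently of $T$.

## 4 Main Result: Shared Disorder

Sections 4 and 5 do not use the notation of (1). Fix an integer $m$, finitely many permutations $\pi_k$ of $\{1,\dots,m\}$, and weights $\omega_k\ge0$ with sum $1$. Let $W=(W_k)$ be independent standard $p\times p$ matrices. For $v\in\mathbb R^{p\times m}$ with columns $v_t$, define
$$\mathcal H(v)=\frac1{\sqrt p}\sum_k\sqrt{\omega_k}\sum_{t=1}^mv_t^\top W_kv_{\pi_k(t)}=:\langle W,\varphi(v)\rangle .$$
When the $\pi_k$ are cyclic shifts, this is the reward over one period of a periodic sequence.

**Theorem 3.** $\displaystyle\lim_{p\to\infty}\frac1{mp}\,\mathbb E\max_{v\in\{\pm1\}^{p\times m}}\mathcal H(v)=c_{\rm SK}$.

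Taking equal columns gives the lower bound, because $\sum_k\sqrt{\omega_k}W_k$ is standard. For the upper bound, put
$$\eta(R)_{tt'}=\tfrac12\sum_k\omega_k\big(R_{\pi_k(t)\pi_k(t')}+R_{\pi_k^{-1}(t)\pi_k^{-1}(t')}\big),\qquad\xi(R,R')=\langle R,\eta(R')\rangle .$$
Then $\xi$ is symmetric and bilinear, and
$$\langle\varphi(v),\varphi(v')\rangle=p\,\xi(R,R)\quad\text{for }R=v^\top v'/p.\tag{2}$$
The map $\eta$ preserves positive semidefiniteness and trace. Also $\mathrm{diag}\,\eta(R)=D\,\mathrm{diag}\,R$ for a symmetric doubly stochastic matrix $D$.

In general $\xi(R,R)$ is not convex, so the interpolation of Guerra (2003) does not apply. It also depends on overlaps between different rounds, which do not appear when each round has its own disorder.

## 5 Ground-State Analysis

We view a configuration as built by increments from the center of the cube. On each increment, we trade the quadratic disorder for two linear Gaussian fields. Linear fields can be bounded column by column, whatever their correlations. The error in the trade is large only when the increment can be split into two substantial parts, and such a split improves the bound.

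Let $\mathcal C=[-1,1]^{p\times m}$ and define
$$Q(v)=v^\top v/p,\qquad d(v)=\mathrm{diag}\,Q(v),\qquad e(\mu)=\mathbf 1-d(\mu).$$
Write $|d|=\sum_td_t$. Fix $\varepsilon>0$.

### 5.1 Bounding Linear Fields

**Proposition 4.** *There are constants $b>0$ and $c_0$, and a concave, nondecreasing, $b$-Lipschitz function $\Lambda:[0,\infty)\to[0,b]$, with*
$$c_0+\int_0^1\Lambda\le c_{\rm SK}+\varepsilon,$$
*such that for each $p$ there is $U:\mathbb R^{p\times m}\to\mathbb R$ with the following properties. Let $V(\mu)=\inf_x\{U(x)-\langle x,\mu\rangle\}$.*

**(a)** *$0\le V\le U(0)\le c_0mp$ on $\mathcal C$.*

**(b)** *Let $(\mathcal G_i)$ be a finite filtration. Let $y_i$ be $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$, with i.i.d. $\mathcal N(0,Y_i)$ rows. Let $a_i\in\mathcal C$ be $\mathcal G_{i-1}$-measurable. For every fixed $x$ and every random $\mu\in\mathcal C$,*
$$\mathbb E\Big[\Big\langle x+\sum_iy_i,\mu\Big\rangle+V(\mu)\Big]\le U(x)+\sum_{i,t}\Big\{\frac p2(Y_i)_{tt}\,\Lambda\big(\mathbb E[e_t(\mu)+d_t(\mu-a_i)]\big)+2\sqrt{(Y_i)_{tt}\,p\log2p}\Big\}.$$

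Thus $\Lambda$ prices a field according to how poorly $\mu$ could be predicted before the field was revealed. The proof is in Appendix B.

To add up these prices, define for $x,y\ge0$ and $e\in\mathbb R_+^m$
$$\mathcal A_2(x,y)=2\int_0^{x\wedge y}\Lambda+|x-y|\,\Lambda(x\wedge y),\qquad\mathcal A(e)=\frac12\sum_{t,t'}D_{tt'}\mathcal A_2(e_t,e_{t'})+\varepsilon|e| .$$
For $x>y$ we have $\partial_x\mathcal A_2=\Lambda(y)$. For almost every $x<y$, concavity gives $\partial_x\mathcal A_2=\Lambda(x)+(y-x)\Lambda'(x)\ge\Lambda(y)$. Symmetrically, $\partial_y\mathcal A_2\ge\Lambda(x)$.

Integrate these bounds along staircases approximating a segment. The trapezoid rule underestimates the integral of a concave function, so for $e,d\ge0$,
$$\mathcal A(e+d)-\mathcal A(e)\ge\frac12\sum_t(Dd)_t\big[\Lambda(e_t+d_t)+\Lambda(e_t)\big]+\varepsilon|d| .\tag{3}$$
Also $\mathcal A(0)=0$ and $\mathcal A(\mathbf 1)=m\big(\int_0^1\Lambda+\varepsilon\big)$.

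### 5.2 The Inductive Statement

Set $\varepsilon_1=\varepsilon/(mb)$ and $\zeta=b(1+1/\varepsilon_1)$. Let $\Theta$ consist of the triples $\theta=(s,Y,Z)$ with $s\in[0,1]$ and $m\times m$ matrices $Y,Z\succeq0$ such that
$$b\,\mathrm{Diag}\,Z\preceq\zeta Z,\qquad\max(\operatorname{tr}Y,\operatorname{tr}Z)\le4m(1+m\varepsilon_1)(1-s).$$
Take $a\in\mathcal C$, $x\in\mathbb R^{p\times m}$, $\lambda>0$, and a standard $p\times m$ matrix $g$ independent of $W$. Define
$$\begin{aligned}
c_\theta(e,d)&=s[\mathcal A(e+d)-\mathcal A(e)]+\tfrac12\sum_t\big[Y_{tt}\Lambda(e_t+d_t)+Z_{tt}\Lambda(e_t)\big],\\
f(\mu)&=\sqrt s\,\mathcal H(\mu-a)+\langle gY^{1/2}+x,\mu\rangle+V(\mu),\\
F(\mu)&=f(\mu)-p\,c_\theta\big(e(\mu),d(\mu-a)\big)-\lambda p\,|d(\mu-a)|^2 .
\end{aligned}$$
The second field enters through the operator
$$\mathsf S_Z^\Omega[f]=\frac1\zeta\log\mathbb E_{g'}\exp\Big(\zeta\sup_{\mu\in\Omega}\Big\{f(\mu)+\langle g'Z^{1/2},\mu\rangle-\frac\zeta2\|\mu Z^{1/2}\|_F^2\Big\}\Big),$$
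where $\Omega\subseteq\mathcal C$ and $g'$ is standard. For $Z=0$, this is the supremum of $f$.

Call $\lambda$ **admissible** if
$$\mathbb E\,\mathsf S_Z^{\mathcal C}[F]\le U(x)+o(p)\quad\text{uniformly in }\theta\in\Theta,\ a\text{ and }x.\tag{4}$$
We will show that arbitrarily small $\lambda$ are admissible. All error terms below may depend on $m$, $(\omega_k,\pi_k)$, $\varepsilon$ and $\lambda$. They are uniform in everything else.

### 5.3 Interpolating and Splitting

Fix $\theta_0=(s_0,Y_0,Z_0)\in\Theta$, $a$ and $x$.

**Discretization.** Partition $\mathcal C$ into $p^{O(1)}$ *cells*, on each of which the entries of $e(\mu)$ and $Q(\mu-a)$ vary by at most $1/p$. Fix a cell. Let $e$, $Q$ and $d=\mathrm{diag}\,Q$ be the values at one of its points.

Separately, partition $\mathcal C$ into $(2p)^{mp}$ *boxes* of side $1/p$. In each nonempty intersection of a box with the cell, choose a point that maximizes $\langle x,\mu\rangle+V(\mu)$ to within $1$. Let $\Omega$ be the set of chosen points.

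**Path.** For $0\le s\le s_0$, let $\theta(s)=(s,Y,Z)$ with
$$Y=Y_0+(s_0-s)\eta(Q),\qquad Z=Z_0+(s_0-s)\big(\eta(Q)+\varepsilon_1|d|I\big).$$
This path stays in $\Theta$, because $\eta(Q)\succeq0$ has trace $|d|\le4m$.

**Levels.** Let $j_*=\lceil\log^4p\rceil$, $J=\lceil\log^6p\rceil$, $\kappa=\zeta/j_*$ and $\zeta_j=j\kappa$. For $1\le j\le J$, put $Z_j=p^{-1/2}I$, except that $Z_{j_*}=Z$. With independent standard $g_j$, define operators on functions $\Omega\to\mathbb R$ by
$$\begin{aligned}
\mathsf R_J[f]&=\zeta_{J+1}^{-1}\log\sum_{\mu\in\Omega}\exp\Big(\zeta_{J+1}\big\{f(\mu)-\tfrac\zeta2\|\mu Z^{1/2}\|_F^2\big\}\Big),\\
\mathsf R_{j-1}[f]&=\zeta_j^{-1}\log\mathbb E_{g_j}\exp\Big(\zeta_j\mathsf R_j\big[f+\langle g_jZ_j^{1/2},\cdot\rangle\big]\Big).
\end{aligned}$$
For the function $f$ of §5.2 at $\theta(s)$, let $f_j=f+\sum_{i\le j}\langle g_iZ_i^{1/2},\cdot\rangle$ and $\Phi_j=\mathsf R_j[f_j]$.

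**Tilted law.** Keep $(W,g)$ standard, and let $\mathcal F_j=\sigma(W,g,g_1,\dots,g_j)$. Given $\mathcal F_{j-1}$, draw $g_j$ with density $e^{\zeta_j(\Phi_j-\Phi_{j-1})}$ relative to the standard law. Finally, draw $\mu\in\Omega$ with probability proportional to its term in the sum defining $\Phi_J$. Write $\mathbb E_j$ for conditioning on $\mathcal F_j$, and set
$$\mu^{(j)}=\mathbb E_j\mu,\qquad P_j=Q(\mu^{(j)}-a),\qquad E_j=\mathbb E_jQ(\mu-\mu^{(j)}).$$
Then $P_j+E_j=Q+O(1/p)$. We track
$$h(s)=\frac{\mathbb E\Phi_0-U(x)}p-c_{\theta(s)}(e,d),\qquad\mathcal I(s)=\frac1{j_*}\sum_{j=0}^{j_*-1}\mathbb E[\operatorname{tr}P_j\operatorname{tr}E_j].$$

**Proposition 5.** *If $h(s_0)\le\lambda|d|^2+o(1)$ uniformly over the choices above, then $\lambda$ is admissible.*

**Proposition 6.** *We have $h(0)\le o(1)$, and $h'(s)\le\frac\zeta2\mathcal I(s)+o(1)$ for $0<s<s_0$.*

**Proposition 7.** *If $\lambda$ is admissible, then $h(s)\le\lambda\big(|d|^2-2\mathcal I(s)\big)+o(1)$.*

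The proofs are in Appendix C. The same quantity $\mathcal I$ is a loss in Proposition 6 and a gain in Proposition 7.

### 5.4 Final Ground-State Analysis

Since $\mathcal I\le|d|^2/4+o(1)$, Propositions 5 and 6 show that $\zeta/8$ is admissible. If $\lambda$ is admissible, Propositions 6 and 7 give
$$h'\le\frac\zeta{4\lambda}\big(\lambda|d|^2-h\big)+o(1).$$
Integrating gives $h(s_0)\le\lambda(1-e^{-\zeta/(4\lambda)})|d|^2+o(1)$. So $\lambda(1-e^{-\zeta/(4\lambda)})$ is also admissible. The iterates of this map decrease, and the map has no positive fixed point, so they tend to zero.

Now apply (4) with $\theta=(1,0,0)$ and $a=x=0$. At a vertex, $e=0$, $d=\mathbf 1$ and $V\ge0$. Hence
$$\mathbb E\max_v\mathcal H(v)\le U(0)+p\mathcal A(\mathbf 1)+\lambda m^2p+o(p)\le mp\,\big(c_{\rm SK}+2\varepsilon+\lambda m+o(1)\big).$$
Letting $p\to\infty$, then $\lambda\to0$, and then $\varepsilon\to0$ proves Theorem 3. ∎

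## 6 Related Work

Choi et al. (2025) prove $\tilde O(T^{2/3})$ regret for (1), and Hwang et al. (2026) improve this to $\tilde O(\sqrt T)$ by optimism over blocks of actions. These results concern learning a fixed system. Ours concern the size and structure of the benchmark for a typical large system. Constant actions are optimal in steady state in the dynamical linear bandits of Mussi et al. (2023), but there the reward is linear in the action sequence.

The SK free energy is given by the Parisi formula (Guerra, 2003; Talagrand, 2006). Panchenko (2018) treats convex vector models, and Mourrat (2023) bounds non-convex ones by a Hamilton–Jacobi equation. Ho (2026) and Chen, Ho and Issa (2026) study the limit free energy of general non-convex vector models. We do not use these general results, and we know of no evaluation of the present model from them.

The closest precedent for Theorem 3 is the reduction of balanced multi-species models to one species. Bates and Sohn (2025) prove one inequality, and Chen, Issa and Mourrat (2026) prove equality. In our terms, that setting gives each pair of rounds independent disorder. We borrow from the latter work the concavity in Lemma 1, whose monotonicity argument goes back to Panchenko (2005).

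Proposition 7 uses the idea that the disorder can be refreshed around the barycenter of a well-spread measure. This idea comes from Subag (2018) and Chen, Panchenko and Subag (2023). Lemma 2 is related to the localization bounds of Eldan (2020).

## 7 Conclusion

For the random high-dimensional systems considered here, repeating one action attains the open-loop benchmark to leading order. A nearly optimal action can be learned and computed efficiently.

The result is asymptotic in $p$, and we obtain no rate. In particular, it does not give a constant action sublinear regret in $T$ at fixed $p$. The regime $n\asymp p$ and general state matrices that violate the sign condition remain open.

## Appendix A: A Constant Action Suffices

### A.1 Proof of Theorem 1

**Gaussian approximation.** Fix $L$ and let $K_L=(K_{kl})_{k,l<L}$. Given $B$, the rows of $[G_0\cdots G_{L-1}]$ are i.i.d. $\mathcal N(0,\Sigma/p)$, where $\Sigma$ has blocks $(A^kB)^\top A^lB$. So we may write this matrix as $p^{-1/2}\tilde W\Sigma^{1/2}$, with $\tilde W$ standard and independent of $B$.

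The Hanson–Wright inequality and a net of size $e^{O(p)}$ give
$$\mathbb E\big\|B^\top MB-n^{-1}(\operatorname{tr}M)I\big\|=O\big(\|M\|\sqrt{p/n}\big)$$
for deterministic $M$. Hence $\mathbb E\|\Sigma-K_L\otimes I\|\to0$.

Put $[\tilde G_0\cdots\tilde G_{L-1}]=p^{-1/2}\tilde W(K_L^{1/2}\otimes I)$. Since $\|M^{1/2}-N^{1/2}\|\le\|M-N\|^{1/2}$ for $M,N\succeq0$, we get $\mathbb E\|G_k-\tilde G_k\|\to0$. Applying the same representation to $(I-A)^{-1}$ and to a single power $A^k$ gives
$$\mathbb E\|\bar G-\sigma_AW/\sqrt p\|^2\to0,\qquad\mathbb E\|G_k\|=O(\rho^k),\tag{A.1}$$
for a standard $W$.

**Constant actions.** A constant action $u$ earns $Tu^\top\bar Gu$ up to an error of at most $p\sum_kk\|G_k\|$. By (A.1) and Gaussian concentration, $\mathrm{CONST}_T/(pT)\to c_{\rm SK}\sigma_A$ in $L^1$. This step does not use the sign condition.

**Arbitrary sequences.** Since $\mathrm{OPT}_T\ge\mathrm{CONST}_T$, it suffices to bound $\mathbb E\,\mathrm{OPT}_T$ from above.

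Drop the lags $k\ge L$ and replace $G_k$ by $\tilde G_k$. Cut time into blocks of length $m>L$, discard the incomplete block, and close each block into a cycle using $\pi_k(t)=t-1-k \bmod m$. For each lag, the cutting changes at most $2L$ terms per block and $m$ further terms. Altogether, the expected maximum changes by at most
$$pT\cdot O(\rho^L+L/m+m/T)+o(pT).$$

Let $\omega_k=\sum_{l<L}K_{kl}$, so that $\sum_k\omega_k\le\sigma_A^2$. By Assumption 1(c), the matrix $(\omega_k\mathbf 1_{k=l}-K_{kl})_{k,l<L}$ is a graph Laplacian, hence positive semidefinite. Adding an independent centered Gaussian family therefore turns $(\tilde G_k)$ into $(\sqrt{\omega_k/p}\,W_k)$ with independent standard $W_k$. By Jensen's inequality, this does not decrease the expected maximum.

After normalizing the weights, Theorem 3 bounds each block by $(c_{\rm SK}\sigma_A+o(1))mp$. Let $p\to\infty$, then $m\to\infty$, and then $L\to\infty$. ∎

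### A.2 Proof of Corollary 2

**Estimation.** Write $r_t=\sum_{l<t}u_t^\top G_lu_{t-1-l}+(u_t^\top C\tilde x_t+z_t)$, where $\tilde x_t$ is the noise-driven part of the state. Fix $k<L$ and one entry of $r_tu_tu_{t-1-k}^\top$, and condition on the system and the noises. The mean is the corresponding entry of $G_k$.

Each summand of $r_t$ produces a sequence in $t$ whose terms involve at most three actions. Each term is therefore correlated with $O(1)$ others in its sequence. The second moments are $\|G_l\|_F^2\le p\|G_l\|^2$ and $\|C\tilde x_t\|^2+z_t^2$, respectively. The triangle inequality in $L^2$ and (A.1) give
$$\mathbb E\|\hat G-\bar G\|_F=O\big(Lp\sqrt{\nu/H}+\sqrt p\,\rho^L\big)=O(L/p).$$

**Commit step.** Given the system and the exploration data, the laws of $\mathrm{sym}(\hat G)+p^{-1/4}S_1$ and $S_0:=\mathrm{sym}(\bar G)+p^{-1/4}S_1$ differ in total variation by $O(p^{3/4}\|\hat G-\bar G\|_F)$. This tends to zero in mean, so we may analyze step 3 with $S_0$.

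The law of $S_0$ is orthogonally invariant, by the substitution $(B,C)\mapsto(BO^\top,OC)$. Replacing its eigenvalues therefore produces an exact GOE matrix $S$. The ordered eigenvalues of two GOE matrices are uniformly within $o(1)$ in probability. By (A.1) and Weyl's inequality, $\|\sigma_AS-\mathrm{sym}(\bar G)\|\to0$ in probability.

Since $\mathbb E\|\bar G\|^2=O(1)$, the output $\hat u$ satisfies
$$\mathbb E\,\hat u^\top\bar G\hat u\ge(1-\varepsilon-o(1))\,c_{\rm SK}\sigma_Ap.$$
Exploration has mean reward zero. The transient after time $H$ contributes $O(p+\sqrt{p\nu})=o(pT)$ in expectation. Theorem 1 completes the proof. ∎

## Appendix B: Linear Fields

### B.1 Concavity of the Parisi Recursion

Let $\psi(x)=b^{-1}\log(2\cosh bx)$. For scalar $g\sim\mathcal N(0,1)$, define
$$\mathsf T_{\gamma,z}f(x)=\gamma^{-1}\log\mathbb Ee^{\gamma f(x+\sqrt zg)}-\gamma z/2,\qquad\mathsf T_{0,z}f(x)=\mathbb Ef(x+\sqrt zg).$$
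These operators preserve even, convex, $1$-Lipschitz functions. Take $0=\gamma_1<\dots<\gamma_{\ell+1}=b$ and $0=q_0\le q_1\le\dots\le q_\ell$. Put $\Delta_k=\gamma_{k+1}-\gamma_k$, $z_k=q_k-q_{k-1}$, and
$$\Psi(q)=\mathsf T_{\gamma_1,z_1}\cdots\mathsf T_{\gamma_\ell,z_\ell}\psi(0).$$
In this normalization, the Parisi formula (Talagrand, 2006) states that
$$\lim_p\frac1{bp}\,\mathbb E\log\sum_{u\in\{\pm1\}^p}e^{bu^\top Wu/\sqrt p}=\inf\Big\{\Psi(q)+\frac12\sum_k\Delta_k\Big(1-\frac{q_k}2\Big)^2\Big\}.\tag{B.1}$$
The infimum is over $\ell$, $\gamma$ and $0<q_1<\dots<q_\ell\le2$.

**Lemma 1** (cf. Chen, Issa and Mourrat, 2026). *$\Psi$ is concave. Where all $z_k>0$, we have $\partial_{q_k}\Psi=\frac12\Delta_k(1-\alpha_k)$ with $0\le\alpha_1\le\dots\le\alpha_\ell\le1$.*

*Proof.* Let $\psi_\ell=\psi$ and $\psi_{k-1}=\mathsf T_{\gamma_k,z_k}\psi_k$. Let $X_0=0$. Given $X_{k-1}=x$, let $X_k$ have density proportional to $e^{\gamma_k\psi_k(y)-(y-x)^2/(2z_k)}$. Then $\psi_k'(X_k)$ is a martingale in $[-1,1]$, so $\alpha_k:=\mathbb E\psi_k'(X_k)^2$ is nondecreasing.

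The heat equation gives
$$2\,\partial_{z_k}\Psi=\mathbb E\big[\psi_i''+\gamma_k((\psi_i')^2-1)\big](X_i)\quad\text{for both }i=k-1\text{ and }i=k.$$
Subtracting consecutive identities gives the gradient formula for $k<\ell$. For $k=\ell$, use $\psi''=b(1-(\psi')^2)$.

The Hessian of $\Psi$ is $-M/2$, where $M_{kj}=\Delta_k\partial_{q_j}\alpha_k$ is symmetric. It suffices to show that $M$ has nonnegative row sums and nonpositive off-diagonal entries.

Let $\mathcal E$ be the class of even functions that are nondecreasing in $|x|$. It contains each $(\psi_k')^2$. The transition kernels preserve $\mathcal E$, because $\cosh(x'y/z)/\cosh(xy/z)$ increases in $y\ge0$ when $x'>x\ge0$.

The $k$th row sum is $\Delta_k\partial_{z_1}\alpha_k$. It is nonnegative, since $z_1$ affects only the law of $X_1$ and stochastically increases $|X_1|$.

For $j<k$, perturb $\psi_k$ to $\psi_k+\delta(\psi_k')^2$. At $\delta=0$ we have $\partial_\delta\Psi=\alpha_k$. For $i\le k$, we also have $\partial_\delta\psi_i=F_i$, where $F_i(x)=\mathbb E[\psi_k'(X_k)^2\mid X_i=x]$ lies in $\mathcal E$. The gradient formula for $q_j$ remains valid under the perturbation, so $\partial_{q_j}\alpha_k=-\frac12\Delta_j\partial_\delta\alpha_j$. Finally,
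$$\partial_\delta\alpha_j=2\,\mathbb E[\psi_j'F_j'](X_j)+\sum_{i=1}^j\gamma_i\,\mathbb E\operatorname{Cov}\Big(\mathbb E[\psi_j'(X_j)^2\mid X_i],\,F_i(X_i)\,\Big|\,X_{i-1}\Big).$$
The first term is nonnegative because both derivatives have the sign of $X_j$. Each covariance is nonnegative because both arguments are nondecreasing in $|X_i|$. ∎

### B.2 Proof of Proposition 4

**Construction of $\Lambda$.** The left side of (B.1) is at most $c_{\rm SK}+b^{-1}\log2$. Choose $b$, $\gamma$ and $q^*$ so that the expression in braces has a value $\mathcal P\le c_{\rm SK}+\varepsilon$.

Take the $\alpha_k$ at $q^*$. Set $\chi_k=\sum_{j=k}^\ell\Delta_j(1-\alpha_j)$, $\chi_{\ell+1}=0$, and $c_0=\Psi(q^*)-\frac12\sum_k\Delta_k(1-\alpha_k)q_k^*$. By Lemma 1,
$$\Psi(q)\le c_0+\tfrac12\sum_kz_k\chi_k\quad\text{for all }q.\tag{B.2}$$
Define
$$\Lambda(y)=\min_{k\le\ell+1}(\gamma_ky+\chi_k)=\sum_{k\le\ell}\Delta_k\min(y,1-\alpha_k).$$
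This function is concave, nondecreasing, $b$-Lipschitz and at most $b$. Since $\int_0^1\Lambda=\frac12\sum_k\Delta_k(1-\alpha_k^2)$, expanding the squares gives
$$c_0+\int_0^1\Lambda=\mathcal P-\frac12\sum_k\Delta_k\Big(\alpha_k-\frac{q_k^*}2\Big)^2\le c_{\rm SK}+\varepsilon .$$

**Construction of $U$.** For $\mathbf z\in\mathbb R_+^{\ell+1}$, let
$$\psi_{\mathbf z}=\mathsf T_{\gamma_1,z_1}\cdots\mathsf T_{\gamma_{\ell+1},z_{\ell+1}}\psi-\tfrac12\sum_kz_k\chi_k.$$
Define $U_1(x)=\sup_{\mathbf z}\sum_{i=1}^p\psi_{\mathbf z}(x_i)$ on $\mathbb R^p$, and let $U$ be the sum of $U_1$ over the columns.

Since $\mathsf T_{b,z}\psi=\psi$, (B.2) gives $\psi_{\mathbf z}(0)\le c_0$. Also $\psi_{\mathbf 0}(x)\ge|x|$. These two facts prove (a).

**One step.** Minkowski's integral inequality gives $\mathsf T_{\gamma,z}\mathsf T_{\gamma',z'}f\le\mathsf T_{\gamma',z'}\mathsf T_{\gamma,z}f$ for $\gamma\ge\gamma'$. The case $\gamma'=0$ follows by a limit. Sorting the operators therefore gives
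$$\mathsf T_{\gamma_k,z}\psi_{\mathbf z}\le\psi_{\mathbf z'}+z\chi_k/2,$$
where $\mathbf z'$ is $\mathbf z$ with $z$ added to coordinate $k$. The Gibbs variational principle gives
$$\mathbb Ef(x+\gamma za+\sqrt zg)\le\mathsf T_{\gamma,z}f(x)+\gamma z(1+a^2)/2 .$$

We next exchange the supremum over $\mathbf z$ with the expectation. Let $y\in\mathbb R^p$ be Gaussian with covariance $zI$, let $y'$ be an independent copy, and let $\epsilon_i$ be random signs. On a bounded interval, a convex $1$-Lipschitz function is a constant plus a mixture of the functions $|\cdot-w|$. By symmetrization,
$$\mathbb E\sup_{\mathbf z}\sum_i\big(\psi_{\mathbf z}(y_i)-\mathbb E\psi_{\mathbf z}(y_i)\big)\le\mathbb E\sup_w\sum_i\epsilon_i\big(|y_i-w|-|y_i'-w|\big)\le2\sqrt{zp\log2p}.$$
The last step holds because the supremum is attained at one of the $2p$ points $y_i,y_i'$.

Combining these bounds, for $x,a\in\mathbb R^p$ and $g\sim\mathcal N(0,I)$,
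$$\mathbb EU_1(x+\gamma_kza+\sqrt zg)\le U_1(x)+\frac z2\big[\gamma_k(p+\|a\|^2)+p\chi_k\big]+2\sqrt{zp\log2p}.\tag{B.3}$$

**Proof of (b).** For each pair $(i,t)$, choose the index $k$ that attains the minimum in $\Lambda(\mathbb E[e_t(\mu)+d_t(\mu-a_i)])$. This choice is deterministic.

Start from $x$. At step $i$, add $y_i$, and add $\gamma_k(Y_i)_{tt}(a_i)_t$ to column $t$. Call the final matrix $\bar x$. Apply (B.3) conditionally at each step and to each column, and use $U(\bar x)\ge V(\mu)+\langle\bar x,\mu\rangle$. The claim follows from the identity
$$p+\|a_t\|^2-2\langle a_t,\mu_t\rangle=p\,[e_t(\mu)+d_t(\mu-a)].\qquad∎$$

## Appendix C: Ground-State Analysis

### C.1 Properties of the Tilted Law

Suppose $y\in\mathbb R^N$ has density proportional to $e^{\Gamma(y)-\|y\|^2/2}$, with $\Gamma$ Lipschitz. Integration by parts gives $\mathbb E\|y\|^2=N+\mathbb E\langle y,\nabla\Gamma(y)\rangle$. Hence
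$$\mathbb E\|y\|\le\sqrt N+\operatorname{Lip}(\Gamma).\tag{C.1}$$

For a function $\chi:\Omega\to\mathbb R$, backward induction on $j$ gives, at $\delta=0$,
$$\partial_\delta\mathsf R_j[f_j+\delta\chi]=\mathbb E_j\chi,\qquad\partial_\delta^2\mathsf R_j[f_j+\delta\chi]=\zeta_j\operatorname{Var}_j\chi+\kappa\sum_{i=j}^J\mathbb E_j\operatorname{Var}_i\chi .\tag{C.2}$$
These identities hold for any starting function $f$. In particular, each $\mathsf R_j$ is convex.

For $j\ne j_*$, convexity and concentration of $\|g_j\|_F$ give
$$0\le\mathsf R_{j-1}[f]-\mathsf R_j[f]\le\zeta_j^{-1}\log\mathbb E_{g_j}\exp\big(\zeta_jp^{-1/4}\sqrt{mp}\,\|g_j\|_F\big)=O(p^{3/4}).$$
Replacing the sum in $\mathsf R_J$ by its largest term costs at most $\zeta_{J+1}^{-1}\log|\Omega|=O(p/\log p)$. All the operators are monotone and commute with adding constants. Therefore, uniformly over all $f:\Omega\to\mathbb R$,
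$$\mathsf R_j[f]=\mathsf S_Z^\Omega[f]+o(p)\qquad(j<j_*).\tag{C.3}$$

**Lemma 2.** *Let $\mathrm{Cov}_j$ be the conditional covariance of $\mu\in\mathbb R^{mp}$ given $\mathcal F_j$, and let $\delta_j^2=\mathbb E\|\mathrm{Cov}_j\|/p$. Then $\kappa\sum_{j=0}^J\delta_j=O(1/\log p)$.*

*Proof.* Let $j\notin\{j_*-1,J\}$. The Fisher information matrix of the conditional law of $g_{j+1}$ is $I-\zeta_{j+1}\mathbb E_j\nabla^2_{g_{j+1}}\Phi_{j+1}$, and it is positive semidefinite. By (C.2), the Hessian in this expression dominates $p^{-1/2}\kappa\,\mathrm{Cov}_{j+1}$. Hence $\mathbb E_j\mathrm{Cov}_{j+1}\preceq\kappa^{-2}\sqrt p\,I$.

The law of total covariance now gives
$$\delta_j^2\le\kappa^{-2}p^{-1/2}+\mathbb E\|\mu^{(j+1)}-\mu^{(j)}\|_F^2/p .$$
The martingale terms sum to at most $m$, and the two excluded indices have $\delta_j^2\le m$. So $\sum_j\delta_j^2=O(1)$. By Cauchy–Schwarz, $\kappa\sum_j\delta_j=O(\kappa\sqrt J)=O(1/\log p)$. ∎

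### C.2 Proof of Proposition 5

On $[-2,2]^{p\times m}$, the map $\varphi$ is $O(1)$-Lipschitz and has norm $O(\sqrt p)$.

The quantity $\mathsf S_Z^{\mathcal C}[F]$ exceeds the largest of its restrictions to cells by $O(\log p)$. Each restriction is an $O(\sqrt p)$-Lipschitz function of $(W,g)$. By Gaussian concentration, exchanging the expectation with the maximum over cells costs $O(\sqrt{p\log p})$.

On a cell, $f-F=p\,c_{\theta_0}(e,d)+\lambda p|d|^2+O(1)$. Moving a point to the representative of its box lowers the expression maximized in $\mathsf S_Z[f]$ by at most
$$O\big(1+p^{-1/2}(\|W\|_F+\|g\|_F+\|g'\|_F)\big).$$
Jensen's inequality under the exponential tilt of $g'$, together with (C.1), shows that replacing the cell by $\Omega$ costs $O(\sqrt p)$ in expectation. By (C.3),
$$\mathbb E\,\mathsf S_Z^{\mathcal C}[F]-U(x)\le p\max_{\text{cells}}\big(h(s_0)-\lambda|d|^2\big)+o(p).\qquad∎$$

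### C.3 Proof of Proposition 6

**Initial value.** Let $\beta$ be a standard Brownian motion in $\mathbb R^{p\times m}$, independent of $g$. For Lipschitz $\Gamma$, the Föllmer drift gives an adapted process $y$ with
$$\zeta^{-1}\log\mathbb Ee^{\zeta\Gamma(\beta_1)}=\mathbb E\Big[\Gamma\Big(\beta_1+\zeta\int_0^1y_\tau\,d\tau\Big)-\frac\zeta2\int_0^1\|y_\tau\|_F^2\,d\tau\Big]$$
(Boué and Dupuis, 1998; Lehec, 2013).

Apply this at $s=0$, conditionally on $g$, to the supremum in $\mathsf S_Z^\Omega[f]$. In this part of the proof, $\mu\in\Omega$ denotes the resulting maximizer. Completing the square gives
$$\mathbb E\,\mathsf S_Z^\Omega[f]=\mathbb E\big[\langle x+gY^{1/2}+\beta_1Z^{1/2},\mu\rangle+V(\mu)\big]-\frac\zeta2\int_0^1\mathbb E\|\mu Z^{1/2}-y_\tau\|_F^2\,d\tau.\tag{C.4}$$

Let $\mu^\tau=\mathbb E[\mu\mid g,\beta_{[0,\tau]}]$ and $\bar d(\tau)=\mathbb E\,d(\mu-\mu^\tau)$. Conditional means minimize squared error, and $\zeta Z\succeq b\,\mathrm{Diag}\,Z$. So the subtracted term in (C.4) is at least
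$$\frac{pb}2\sum_tZ_{tt}\int_0^1\bar d_t(\tau)\,d\tau .$$

We bound the first term of (C.4) by Proposition 4(b). First reveal $gY^{1/2}$, with predictor $a$. Then reveal $\beta_1Z^{1/2}$ in $N=\lceil p^{1/3}\rceil$ equal time steps, with predictors $\mu^{(i-1)/N}$. We have $\Lambda(e_t+\bar d_t)\le\Lambda(e_t)+b\bar d_t$, and each $\bar d_t$ is monotone with values in $[0,1]$. The first term is therefore at most
$$U(x)+p\,c_{\theta(0)}(e,d)+\frac{pb}2\sum_tZ_{tt}\int_0^1\bar d_t(\tau)\,d\tau+O\big(p/N+\sqrt{Np\log p}\big).$$
The integrals cancel, and (C.3) gives $h(0)\le o(1)$.

**Derivative.** Gaussian differentiation and (C.2) give
$$\frac d{ds}\mathbb E\Phi_0=\frac\kappa2\sum_{j=0}^J\mathbb E\Big[\mathbb E_j\|\varphi(\mu-a)\|_F^2-\|\mathbb E_j\varphi(\mu-a)\|_F^2+p\langle\dot Y,E_j\rangle+\mathbf 1_{j\ge j_*}\,p\langle\dot Z,E_j\rangle\Big].$$
Differentiating in $Z$ also produces the term
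$$\tfrac{\zeta p}2\,\mathbb E\big\langle\dot Z,\;E_{j_*}+Q(\mu^{(j_*)})-Q(\mu)\big\rangle.$$
Its three parts come from the Hessian, the squared gradient, and the quadratic correction in $\mathsf R_J$. They cancel, so this term is zero.

Let $\mu'$ be a conditionally independent copy of $\mu$ given $\mathcal F_j$. Then $(\mu-a)^\top(\mu'-a)/p=P_j+O(\delta_j)$ in $L^2$. By (2), up to an error $O(\delta_j+1/p)$ in expectation, the first three terms of the bracket, divided by $p$, equal
$$\xi(Q,Q)-\xi(P_j,P_j)-\xi(Q,E_j)=\xi(P_j,E_j)+O(1/p).$$

For $j<j_*$, use $\xi(P_j,E_j)\le\operatorname{tr}P_j\operatorname{tr}E_j$. For $j\ge j_*$, the fourth term cancels this contribution, because
$$\langle\dot Z,E_j\rangle\le-\xi(Q,E_j)\le-\xi(P_j,E_j)+O(1/p).$$
By Lemma 2, the errors sum to $o(1)$. Thus $p^{-1}\frac d{ds}\mathbb E\Phi_0\le\frac\zeta2\mathcal I+o(1)$.

Finally, (3) gives
$$\frac d{ds}c_{\theta(s)}(e,d)\ge\varepsilon|d|-\tfrac12\varepsilon_1|d|\,mb\ge0.\qquad∎$$

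### C.4 Proof of Proposition 7

Fix $s$ and $j<j_*$. We split the increment $\mu-a$ near $\mu^{(j)}$ and apply (4) to each part.

**Step 1: fresh disorder.** Let $\hat\mu$ be the conditional mean of $\mu^{(j)}$ given the box that contains it. Then $\hat\mu$ takes at most $(2p)^{mp}$ values and is entrywise within $1/p$ of $\mu^{(j)}$. Moreover, $\mathbb E[\mu\mid\hat\mu]=\hat\mu$.

Talagrand's (1996) inequality bounds the squared Wasserstein distance to the standard Gaussian by twice the relative entropy. Given $\hat\mu=y$, the relative entropy of the law of $W$ is at most $-\log\mathbb P(\hat\mu=y)$. So from $(W,\hat\mu)$ and independent randomness, we can construct a standard $W'$, independent of $\hat\mu$, with
$$\mathbb E\|W-W'\|_F^2\le2mp\log2p .$$

Let $\mathcal H'=\langle W',\varphi(\cdot)\rangle$ and $w=\mu-\mu^{(j)}$. Since $\mathcal H$ is quadratic and $\mathbb E_jw=0$,
$$\mathbb E_j\mathcal H(\mu-a)=\mathcal H(\mu^{(j)}-a)+\langle W,\mathbb E_j\varphi(w)\rangle .$$
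Applying (2) to two conditionally independent copies of $w$ gives $\mathbb E\|\mathbb E_j\varphi(w)\|_F^2=O(p\delta_j^2)$. Also, $W'$ and $\mu$ are conditionally independent given $\mathcal F_j$. Cauchy–Schwarz and the Lipschitz bound on $\varphi$ therefore yield
$$\mathbb E\big[\mathcal H(\mu-a)-\mathcal H'(\mu-\hat\mu)\big]=\mathbb E\,\mathcal H(\hat\mu-a)+O\big(p\delta_j\sqrt{\log p}+\sqrt p\big).\tag{C.5}$$

**Step 2: the second part.** For each value of $\hat\mu$, choose $x'$ with $U(x')\le V(\hat\mu)+\langle x',\hat\mu\rangle+1$. Define
$$\begin{aligned}
c_2(\mu)&=c_{(s,0,Z)}\big(e(\mu),d(\mu-\hat\mu)\big)+\lambda|d(\mu-\hat\mu)|^2,\\
F'(\mu)&=\sqrt s\,\mathcal H'(\mu-\hat\mu)+\langle x',\mu\rangle+V(\mu)-p\,c_2(\mu).
\end{aligned}$$
Apply (4) conditionally on $\hat\mu$, with parameters $(s,0,Z)\in\Theta$, base point $\hat\mu$ and field $x'$. Together with (C.3) and $\Omega\subseteq\mathcal C$, this gives
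$$\mathbb E\,\mathsf R_j[F']\le\mathbb E\big[V(\hat\mu)+\langle x',\hat\mu\rangle\big]+o(p).$$

Each $\zeta_i\mathbb E_{i-1}(\Phi_i-\Phi_{i-1})$ is a relative entropy, so $\mathbb E\Phi_0\le\mathbb E\Phi_j$. Convexity of $\mathsf R_j$ and (C.2) give
$$\mathbb E\Phi_j\le\mathbb E\,\mathsf R_j[F']+\mathbb E[f_j(\mu)-F'(\mu)].$$
By (C.1), each of the $j$ small fields in $f_j$ contributes $O(p^{3/4})$. So we may replace $f_j$ by $f$ at a cost of $o(p)$.

In $f-F'$, the terms $V(\mu)$ cancel. We have $\mathbb E\langle x-x',\mu-\hat\mu\rangle=0$ exactly, however large $x$ and $x'$ are. Also $\mathbb E\langle gY^{1/2},\mu-\hat\mu\rangle=O(1)$. Using (C.5),
$$\mathbb E\Phi_0\le\mathbb E\big[f(\hat\mu)+p\,c_2(\mu)\big]+O\big(p\delta_j\sqrt{\log p}\big)+o(p).\tag{C.6}$$

**Step 3: the first part.** The pair $(W,g)$ is standard under the tilted law. Applying (4) with parameters $(s,Y,0)\in\Theta$ gives
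$$\mathbb Ef(\hat\mu)\le U(x)+p\,\mathbb Ec_1+o(p),\tag{C.7}$$
where $c_1=c_{(s,Y,0)}\big(e(\hat\mu),d(\hat\mu-a)\big)+\lambda|d(\hat\mu-a)|^2$.

**Step 4: adding the costs.** Put $d'=\mathrm{diag}\,P_j$ and $d''=\mathrm{diag}\,E_j$. Up to errors $O(1/p)$,
$$d'+d''=d,\qquad e(\mu)=e,\qquad e(\hat\mu)=e+d'',\qquad d(\hat\mu-a)=d' .$$
Moreover,
$$d_t(w)=d_t(\mu-a)-d_t'-2\langle\mu_t^{(j)}-a_t,w_t\rangle/p,$$
so $d(\mu-\hat\mu)=d''+O(\delta_j+1/p)$ in $L^1$.

The costs are Lipschitz in these arguments, and their $\mathcal A$ terms telescope. Since $|d'|^2+|d''|^2=|d|^2-2\operatorname{tr}P_j\operatorname{tr}E_j+O(1/p)$,
$$\mathbb E[c_1+c_2(\mu)]=c_{\theta(s)}(e,d)+\lambda\big(|d|^2-2\,\mathbb E[\operatorname{tr}P_j\operatorname{tr}E_j]\big)+O(\delta_j+1/p).$$
Combine this with (C.6) and (C.7), and average over $j<j_*$. By Lemma 2, the average of $\delta_j\sqrt{\log p}$ tends to zero. This gives $h(s)\le\lambda(|d|^2-2\mathcal I(s))+o(1)$. ∎
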